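\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{ax}{A}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\PF}{Pairwise Fit}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title[Stable ordinal characterization of $\chi^2$]{Stable ordinal characterization of the $\chi^{2}$ dissimilarity measure for large samples and a non-uniform reference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 62G10; Secondary 39B82, 60J05, 82C40}
\keywords{Chi squared, dissimilarity ranking, stability, Kac's walk, spectral gap}

\begin{abstract}
For a non-uniform rational reference distribution on $n\ge3$ categories, one ordinal axiom about pairs of categories characterizes, asymptotically, the $\chi^{2}$ ranking of large samples drawn from the reference. For sample sizes at least $n^4$ we prove that this characterization is stable. The stability constant has the optimal order in $n$ when $n\ge4$ and the reference probabilities are proportional to bounded integers. For $n\ge6$ and references that merely have bounded ratios and stay away from uniformity, we lose a squared logarithm. The main step determines the order of the spectral gap of Kac's walk for $n\ge4$ particles on a line whose masses are bounded integers, not all equal.
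\end{abstract}

\maketitle

\section{Introduction}

A sample of size $k$ is sorted into the categories of $N=\{1,\dots,n\}$, where $n\ge3$. Its vector of counts belongs to $X_k=\{x\in\mathbb{N}_0^{n}:\sum_i x_i=k\}$. We compare it with a given reference distribution $\pi$, whose components are positive rational numbers with sum $1$. Pearson's dissimilarity measure is
$$\chi^2(x)=\sum_{i\in N}\frac{(x_i-k\pi_i)^2}{k\pi_i}.$$
A \emph{dissimilarity ranking} is a complete and transitive relation $\succsim$ on $X_k$. We read $x\succsim y$ as ``$x$ is at least as far from $\pi$ as $y$'', and we write $\succ$ for the strict part. The $\chi^2$ ranking is the one that $\chi^2$ represents.

Pearson's measure, divided by $k$, was characterized in \cite{KMR} with $n$ variable. Bouyssou, Marchant and Pirlot \cite{BMP} characterize it with $n$ and $\pi$ fixed. Besides homogeneity, they use a parallelogram law (Deviations Balancedness) and a condition making the cost of moving one observation between $i$ and $j$ proportional to $1/\pi_i+1/\pi_j$ (Inverse Effects). The first supplies the squares and the second the weights. Both bear on numerical values, whereas a test uses only the ranking. Rankings are axiomatized in \cite{CDF}, where the outcome is a family of measures.

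We keep $n$ and $\pi$ given, as in \cite{BMP}, and show that neither the squares nor the weights need be assumed if $\pi$ is not uniform. It suffices to say how two samples compare when they differ in only two categories. For uniform $\pi$, our axiom is a form of the Pigou--Dalton principle and allows very different rankings. For every other $\pi$, it forces the $\chi^2$ ranking on all but a vanishing proportion of the pairs of large samples drawn from $\pi$.

Our main results concern rankings that satisfy the axiom only approximately, and only on average over the pairs of categories. They are in the spirit of quantitative versions of Arrow's theorem \cite{Mossel}, and they are ordinal counterparts of the stability theorems for quadratic functions on convex sets \cite{BK}. When $\pi$ is proportional to a vector of bounded integers, we find how the stability constant grows with $n$, up to a constant factor.

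The link between two categories and all of them comes from reflections. Eaton and Perlman \cite{EP} showed that finitely many reflections can force full rotational symmetry; see also \cite{BCD}. We need a quantitative form of this with sharp dependence on the dimension. It amounts to Kac's spectral gap problem \cite{Kac} for elastic collisions on a line, which we solve for bounded integer masses.

The axiom and the theorems are in Section 2. Section 3 gives examples showing their limits, and Section 4 discusses their meaning. The proofs occupy Section 5.

\section{Axiom and results}

Categories $i$ and $j$ are in the right proportion when $x_i/\pi_i=x_j/\pi_j$. Define their \emph{imbalance} by
$$b_{ij}(x)=\left|\frac{x_i}{\pi_i}-\frac{x_j}{\pi_j}\right|.$$
Given $x_i+x_j$, this is proportional to the distance between $x_i$ and its expected share of $x_i+x_j$. Our axiom says that, all other counts being equal, a larger imbalance is worse.

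\begin{ax}
\emph{\PF\ on $\{i,j\}$.} If $x,y\in X_k$ satisfy $x_l=y_l$ for all $l\notin\{i,j\}$ and $b_{ij}(x)>b_{ij}(y)$, then $x\succ y$.
\end{ax}

We say that \PF\ holds if it holds on every pair. The axiom never weighs one pair of categories against another. Huntington \cite{Huntington} used the same imbalance to decide on transfers of seats between two states. It leads to Webster's method, which minimizes $\chi^2$ \cite{BY}, but that fact concerns only the best allocation. The $\chi^2$ ranking satisfies \PF, because $\chi^2(x)=\sum_l x_l^2/(k\pi_l)-k$ and
$$\frac{x_i^2}{\pi_i}+\frac{x_j^2}{\pi_j}=\frac{(x_i+x_j)^2}{\pi_i+\pi_j}+\frac{\pi_i\pi_j}{\pi_i+\pi_j}\,b_{ij}(x)^2 .$$

Let $P$ be the multinomial distribution on $X_k$ with parameter $\pi$. The \emph{distance} between two rankings is the probability that they compare two independent samples from $P$ differently, a tie being different from a strict comparison. This is a distance of Kendall--Kemeny type. Let $D(\succsim)$ be the distance from $\succsim$ to the $\chi^2$ ranking. Let $\eps_{ij}(\succsim)$ be its distance to the nearest ranking satisfying \PF\ on $\{i,j\}$; that ranking may change with the pair. The \emph{defect} of $\succsim$ is the average over all pairs,
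$$\eps(\succsim)=\avg_{i<j}\eps_{ij}(\succsim).$$
We always have $\eps(\succsim)\le D(\succsim)$, and \PF\ means $\eps(\succsim)=0$.

\begin{thm}\label{thm:char}
Assume $n\ge3$ and $\pi$ is given and not uniform. For each $k$, let $\succsim_k$ be a ranking on $X_k$. As $k\to\infty$, we have $D(\succsim_k)\to0$ iff $\eps(\succsim_k)\to0$. In particular, \PF\ implies $D(\succsim_k)\to0$.
\end{thm}

To state bounds that are uniform in $n$, fix an integer $M\ge2$. We call $\pi$ \emph{$M$-bounded} if $\pi_i\le M\pi_j$ for all $i,j$, and \emph{$M$-integral} if it is proportional to a vector with entries in $\{1,\dots,M\}$. Every rational $\pi$ is $M$-integral for some $M$. Two categories are \emph{contrasted} if $|\log(\pi_i/\pi_j)|\ge1/M$. Put
$$m=\min_{i\in N}\#\{j\in N: i\text{ and }j\text{ are contrasted}\}.$$
If $\pi$ is $M$-integral, then $i$ and $j$ are contrasted iff $\pi_i\ne\pi_j$. In that case $m$ counts the categories outside a largest class of equiprobable ones. From now on, $C$ and $c$ denote positive constants that depend only on $M$ and may change from line to line.

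\begin{thm}\label{thm:sharp}
Assume $n\ge4$, $k\ge n^4$, and $\pi$ is $M$-integral and not uniform. Every ranking on $X_k$ satisfies
$$D(\succsim)\le C\,\frac{n^2}{m}\left(\eps(\succsim)+\sqrt{n/k}\right).$$
The factor $n^2/m$ is optimal: if $n$ is large enough in terms of $M$, then for every such $\pi$ there are rankings with $\eps(\succsim_k)\le 4m/(n(n-1))$ and $\liminf_k D(\succsim_k)\ge0.03$.
\end{thm}

Thus the stability constant has order $n$ as long as no single probability is shared by almost all categories. Without the arithmetic assumption, we lose only a logarithmic factor.

\begin{thm}\label{thm:general}
Assume $n\ge6$, $k\ge n^4$, $\pi$ is $M$-bounded and $m\ge1$. For every ranking on $X_k$, with $\delta=\eps(\succsim)+\sqrt{n/k}$,
$$D(\succsim)\le C\,\frac{n^2}{m}\,\delta\,\log^2(2+1/\delta).$$
\end{thm}

Our last theorem is the source of these bounds. Let
$$H=\Big\{z\in\RR^n:\sum_i\sqrt{\pi_i}\,z_i=0\Big\},\qquad z(x)_i=\frac{x_i-k\pi_i}{\sqrt{k\pi_i}}.$$
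Then $z(x)\in H$ and $\chi^2(x)=|z(x)|^2$. As $k\to\infty$, the law of $z(x)$ under $P$ tends to the standard Gaussian measure $\gamma$ on $H$. With $\one^i$ the $i$th unit vector, put
$$a_{ij}=\frac{\sqrt{\pi_j}\,\one^i-\sqrt{\pi_i}\,\one^j}{\sqrt{\pi_i+\pi_j}},\qquad R_{ij}z=z-2\langle z,a_{ij}\rangle a_{ij}.$$
A transfer between $i$ and $j$ moves $z(x)$ along the unit vector $a_{ij}\in H$, and $b_{ij}(x)$ is proportional to $|\langle z(x),a_{ij}\rangle|$. The reflection $R_{ij}$ reverses the direction of the imbalance.

Now view $\pi_i$ as the mass of a particle on a line and $z_i/\sqrt{\pi_i}$ as its velocity. The unit sphere of $H$ consists of the states with zero momentum and a given energy, and $R_{ij}$ is the elastic collision of $i$ and $j$. \emph{Kac's walk on the line} applies $R_{ij}$ for a uniformly chosen pair. Its spectral gap is
$$\lambda=\inf_f\frac{\avg_{i<j}\|f-f\circ R_{ij}\|_2^2}{2\operatorname{Var}f},$$
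where $f$ runs over the non-constant square-integrable functions on that sphere, with the uniform measure. Let $\lambda_L$ be the same infimum over polynomials of degree at most $L$.

\begin{thm}\label{thm:kac}
Let $\pi$ have positive real components with sum $1$, and assume $m\ge1$.
\begin{itemize}
\item[(i)] If $n\ge4$ and $\pi$ is $M$-integral, then $c\,m/n^2\le\lambda\le C\,m/n^2$.
\item[(ii)] If $n\ge6$ and $\pi$ is $M$-bounded, then $\lambda_L\ge c\,m/(n^2\log^2L)$ for all $L\ge2$.
\end{itemize}
\end{thm}

Equal masses on a line only exchange their velocities. Kac's model \cite{Kac} gives up conservation of momentum and uses a random rotation instead. His conjecture that the gap has order $1/n$ was proved by Janvresse \cite{Janvresse}. Carlen, Carvalho and Loss \cite{CCL} computed that gap and also treated collisions in three dimensions. Those results use a continuous random parameter in each collision. Here the collisions are deterministic and conserve momentum, and (i) gives the order $1/n$ when $m$ is proportional to $n$. We know of no earlier bound of this kind for the walk on the line.

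\section{Limits of the results}\label{sec:examples}

Theorem~\ref{thm:char} fails for uniform $\pi$. Rank samples by $\max_ix_i$ and break ties by $\chi^2$. This satisfies \PF. For $n\ge3$, the ratio $\max_iz_i/|z|$ is not constant on $H\setminus\{0\}$. Hence $\max_iz_i$ and $|z|$ order a non-empty open set of pairs in opposite ways, and $\liminf_kD>0$.

We next prove the optimality statement in Theorem~\ref{thm:sharp}. Let $J$ be a largest class of equiprobable categories, so $|J|=n-m$. For $i\in J$ let $A_i=\{z\in H:z_i>t\}$, where $t>0$ is chosen so that $\gamma(A_i)=1/(10|J|)$. Put $A=\bigcup_{i\in J}A_i$. Rank the samples with $z(x)\in A$ above all others, and use $\chi^2$ inside each of the two groups.

This ranking satisfies \PF\ on pairs contained in $J$ and on pairs disjoint from $J$. If $i\in J$ and $j\notin J$, we obtain \PF\ on $\{i,j\}$ by replacing $A$ with $A^{(i)}=\bigcup_{l\in J\setminus\{i\}}A_l$. The sets $A\setminus A^{(i)}$ are disjoint and equiprobable, under $P$ as under $\gamma$. So $\eps_{ij}\le2/|J|$ for these $|J|m$ pairs, and $\eps\le4m/(n(n-1))$.

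Let $B$ be the centred ball with $\gamma(B)=1/2$. The variable $|z|^2$ is the sum of $z_i^2/(1-\pi_i)$ and an independent chi-squared variable with $n-2$ degrees of freedom. Given $A_i$, the first term has mean $O(\log n)=o(\sqrt n)$. Hence $\gamma(B\mid A_i)\to1/2$ as $n\to\infty$, uniformly over $M$-integral $\pi$. The coordinates are negatively correlated, so Slepian's inequality gives $\gamma(A_i\cap A_l)\le\gamma(A_i)\gamma(A_l)$ for $i\ne l$. By Bonferroni's inequality, for large $n$,
\begin{equation}\label{eq:AB}
\gamma(A\cap B)\ge\tfrac1{10}\big(\tfrac12-o(1)\big)-\tfrac1{200}\ge\tfrac1{25}.
\end{equation}
The complement of $A\cup B$ has measure at least $2/5$. Our ranking disagrees with $\chi^2$ when one sample lies there and the other in $A\cap B$. Therefore $\liminf_kD\ge2\cdot\frac25\cdot\frac1{25}>0.03$.

Finally, our proof of Theorem~\ref{thm:general} needs $n\ge6$ for a geometric reason. Take $n\in\{4,5\}$ and masses proportional to $(1,\dots,1,\sqrt5-2)$. Up to signs, the Gram matrix of $a_{12},\dots,a_{n-1,n}$ is Galois conjugate to that of the simple roots of type $H_{n-1}$, so the reflections generate a finite group. Rational references can come arbitrarily close to these masses. See \cite{Harshman} for related links between masses and finite reflection groups.

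\section{Discussion}

The exact $p$-value of $x$ for a ranking is $P\{y:y\succsim x\}$. Its mean absolute difference from Pearson's exact $p$-value is at most $D(\succsim)$. So, for a non-uniform reference and large samples, a test that respects \PF\ returns essentially Pearson's $p$-values under the null hypothesis. Theorems~\ref{thm:sharp} and~\ref{thm:general} say how much a test must violate the axiom in order to return different ones.

The weights postulated in \cite{BMP} also receive an explanation. Reversing the imbalance of two categories is an operation defined without any metric. For non-uniform rational $\pi$, these operations generate a dense subgroup of the orthogonal group of $\chi^2$. The numbers $1/\pi_i+1/\pi_j$ are then, up to a common factor, the squared lengths of unit transfers in the invariant metric.

Our distance is weighted by $P$, so the theorems say nothing about samples that are extremely unlikely under $\pi$. The constants are not explicit. We do not claim that the term $\sqrt{n/k}$ or the condition $k\ge n^4$ is optimal, and we do not know whether the logarithms can be removed.

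\section{Proofs}

Norms of functions are taken with respect to $\gamma$ unless stated otherwise, and $p$ is the density of $\gamma$. Throughout, $\pi$ is $M$-bounded and $m\ge1$. Lagrange's identity gives
\begin{equation}\label{eq:frame}
\sum_{i<j}(\pi_i+\pi_j)\langle z,a_{ij}\rangle a_{ij}=z\qquad(z\in H).
\end{equation}
For $S\subset N$ with $|S|\ge3$, let $H_S$ be the space of vectors of $H$ supported on $S$. Let $E_Sf$ be the average of $f$ over the orthogonal group $O(H_S)$, acting trivially on the orthogonal complement. Put $V_S(f)=\|f-E_Sf\|_2^2$. This increases with $S$, and $E_N$ is the conditional expectation given $|z|$.

We treat three cases together. Each has a block size $q$ and a loss $\Lambda(L)$, defined for $L\ge2$.
\begin{itemize}
\item[(a)] $n\ge4$ and $\pi$ is $M$-integral. Here $q=4$ and $\Lambda(L)=1$.
\item[(b)] $n\ge6$ and $\pi$ may be real. Here $q=6$ and $\Lambda(L)=\log^2L$.
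\item[(c)] $n=3$ and $\pi$ is $M$-integral. Here $q=3$ and $\Lambda(L)\ge1$ is a sufficiently large number depending only on $L$ and $M$.
\end{itemize}

The first lemma adapts the induction of \cite{CCL} to unequal masses.

\begin{lemma}\label{lem:triples}
For all $f\in L^2(\gamma)$, we have $V_N(f)\le Cn\avg_{|S|=3}V_S(f)$.
\end{lemma}

\begin{proof}
We show that, for $n\ge4$,
\begin{equation}\label{eq:step}
\sum_{i\in N}V_{N\setminus\{i\}}(f)\ge(n-1-\kappa_n)V_N(f),\qquad \kappa_n=\min\{C/n,\ (1-c)(n-1)\}.
\end{equation}
It is enough to work on the unit sphere of $H$, where $d=\dim H=n-1\ge3$. The space $H_{N\setminus\{i\}}$ is the hyperplane of $H$ orthogonal to $e_i$, the normalized projection of $\one^i$ on $H$. For $i\ne j$,
$$t_{ij}=\langle e_i,e_j\rangle=-\sqrt{\frac{\pi_i\pi_j}{(1-\pi_i)(1-\pi_j)}},$$
so that $|t_{ij}|\le M/(n-1)$ and $1-t_{ij}^2\ge1-\pi_i-\pi_j\ge1/(M+1)$.

On spherical harmonics of degree $\ell\ge1$, the operator $E_{N\setminus\{i\}}$ is the projection on the zonal harmonic with pole $e_i$. Hence the norm of $\sum_iE_{N\setminus\{i\}}$ on that space is the largest eigenvalue of the Gram matrix $(G_\ell(t_{ij}))$, where $t_{ii}=1$ and $G_\ell$ is the Gegenbauer polynomial with $G_\ell(1)=1$. We must bound this eigenvalue by $1+\kappa_n$. Laplace's formula reads
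$$G_\ell(t)=\mathbb{E}\big(t+\mathrm{i}\sqrt{1-t^2}\,\zeta\big)^\ell,$$
where $\zeta$ is a coordinate of a uniform unit vector in $\RR^{d-1}$. Thus $\mathbb{E}\zeta^2=1/(d-1)$ and $\mathbb{E}\zeta^4=3/(d^2-1)$. The number raised to the power $\ell$ has modulus at most $1$, so $|G_\ell(t)|^2\le t^2+(1-t^2)/2$. Off-diagonal entries therefore have modulus at most $1-c$, and row sums give the bound $1+(1-c)(n-1)$.

It remains to obtain the bound $1+C/n$. For $\ell=1$, the matrix is $\operatorname{diag}(1/(1-\pi_i))$ minus a positive semidefinite matrix. For $\ell=2$, it is $\frac d{d-1}(t_{ij}^2)$ minus a positive semidefinite matrix, and $(t_{ij}^2)$ has row sums at most $1+C/n$. For higher degrees we use
$$|G_3(t)|\le|t|^3+\frac{3|t|}{d-1},\qquad |G_\ell(t)|\le\mathbb{E}(t^2+\zeta^2)^2\quad(\ell\ge4).$$
Off-diagonal entries then have modulus at most $C/n^2$. This proves \eqref{eq:step}.

Apply \eqref{eq:step} inside each set $T$ of $s\ge4$ categories, with the masses renormalized and the component orthogonal to $H_T$ frozen. Averaging gives
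$$\avg_{|S|=s-1}V_S(f)\ge\frac{s-1}{s}\Big(1-\frac{\kappa_s}{s-1}\Big)\avg_{|T|=s}V_T(f).$$
The product of these factors over $4\le s\le n$ is at least $c/n$.
\end{proof}

\begin{lemma}\label{lem:block}
There is a random set $S$ of $q$ categories, always containing a contrasted pair, such that $V_N(f)\le Cn\,\mathbb{E}V_S(f)$ for all $f\in L^2(\gamma)$, and each pair is contained in $S$ with probability at most $C/(nm)$.
\end{lemma}

\begin{proof}
If $n=3$, take $S=N$. Otherwise list the categories in a uniformly random order $i_1,\dots,i_n$, and then choose $j$ uniformly among those contrasted with $i_1$. Let $S$ consist of $j$ and the first $q-1$ other categories in the list. Since $S\supset\{i_1,i_2,i_3\}$, Lemma~\ref{lem:triples} gives the inequality. Also $S\subset\{i_1,\dots,i_q,j\}$, and, given the list, $j$ takes each value with probability at most $1/m$. So a given pair lies in $S$ with probability at most $q^2/(n(n-1))+2q/(nm)$.
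\end{proof}

We now use three published results. For a probability measure $\mu$ on $SO(3)$ or $SO(5)$, let $g_L(\mu)=1-\max_\sigma\|\int\sigma\,d\mu\|$. Here $\sigma$ runs over the non-trivial irreducible unitary representations whose highest weight has norm at most $L$. The norm is scaled so that spherical harmonics of degree $\ell$ have norm $\ell$.
\begin{itemize}
\item[(R1)] An infinite irreducible subgroup of $O(d)$ generated by reflections is dense in $O(d)$ \cite{EP}.
\item[(R2)] If $\mu$ is symmetric and its support is a finite set of matrices with algebraic entries generating a dense subgroup of $SO(3)$, then $\inf_Lg_L(\mu)>0$. This is due to Bourgain and Gamburd \cite{BG}; see \cite{BdS} for this form.
\item[(R3)] There are absolute constants $c_0>0$ and $L_0$ such that every probability measure $\mu$ on $SO(5)$ satisfies $g_L(\mu)\ge c_0\,g_{L_0}(\mu)/\log^2L$ for $L\ge2$ \cite[Theorem 6]{Varju}.
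\end{itemize}

Expand $f\in L^2(\gamma)$ in spherical harmonics of the component of $z$ in $H_S$, with coefficients depending on the length of that component and on the orthogonal component. Let $Q_Lf$ be the part of degree at most $L$. The projection $Q_L$ commutes with $O(H_S)$.

\begin{lemma}\label{lem:local}
If $S$ has $q$ elements and contains a contrasted pair, then
$$V_S(Q_Lf)\le C\Lambda(L)\sum_{i<j\text{ in }S}\|f-f\circ R_{ij}\|_2^2 .$$
\end{lemma}

\begin{proof}
Let $\Gamma\subset O(H_S)$ be generated by the $R_{ij}$ with $i,j\in S$. An invariant subspace either contains $a_{ij}$ or is orthogonal to it. These vectors span $H_S$, and two of them sharing an index are not orthogonal. So $\Gamma$ is irreducible.

Choose three categories $i,j,l\in S$ whose masses are not all equal. The triangle with vertices $\one^i/\sqrt{\pi_i}$, $\one^j/\sqrt{\pi_j}$, $\one^l/\sqrt{\pi_l}$ has sides parallel to $a_{ij},a_{jl},a_{il}$. Its squared side lengths are $1/\pi_i+1/\pi_j$ and the two similar sums, so it is not equilateral. Its angle $\alpha$ at the first vertex satisfies
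$$\cos\alpha=\sqrt{\frac{\pi_j\pi_l}{(\pi_i+\pi_j)(\pi_i+\pi_l)}},$$
and similarly at the others. All three angles are therefore acute.

Suppose $\Gamma$ is finite. Then $R_{ij}R_{il}$, a rotation through $2\alpha$, has finite order. In cases (a) and (c), $2\cos2\alpha$ is both rational and an algebraic integer, so $\alpha\in\{30^\circ,45^\circ,60^\circ\}$. In case (b), $\Gamma$ is a finite irreducible reflection group of rank $5$, hence of type $A_5$, $B_5$ or $D_5$ \cite{Humphreys}, and $\alpha\in\{45^\circ,60^\circ\}$. In every case all three angles are at most $60^\circ$, so the triangle is equilateral. This contradiction and (R1) show that $\Gamma$ is dense.

Let $\mu$ be the law of $RR'$, where $R$ and $R'$ are independent and uniform among the generating reflections. It is symmetric, its support contains the identity, and it generates a dense subgroup of $SO(H_S)$. Hence $\|\int\sigma\,d\mu\|<1$ for every non-trivial irreducible $\sigma$. We claim that averaging by $\mu$ has norm at most $1-c/\Lambda(L)$ on harmonics of degrees $1$ to $L$.

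In case (c), only finitely many representations and mass vectors occur, so this holds for a suitable $\Lambda(L)$. In case (a), there are finitely many mass vectors on $S$. For each of them the reflections have algebraic entries in a suitable orthonormal basis, and (R2) applies. In case (b), the normalized $M$-bounded mass vectors on $S$ with a contrasted pair form a compact set. On this set $g_{L_0}(\mu)$ is continuous and positive, so (R3) gives the claim.

It follows that $V_S(Q_Lf)\le C\Lambda(L)\,\mathbb{E}\|Q_Lf-(Q_Lf)\circ RR'\|_2^2$. We conclude by the triangle inequality, since $Q_L$ is a contraction commuting with the reflections.
\end{proof}

Let $\MM_{ij}$ be the set of Borel functions $H\to[0,1]$ that, on each line parallel to $a_{ij}$, are non-decreasing functions of $|\langle z,a_{ij}\rangle|$. This is the continuous form of \PF. In the next two lemmas, $U:H\to[0,1]$ is Borel, $g_{ij}\in\MM_{ij}$, and
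$$\beta=\avg_{i<j}\|U-g_{ij}\|_1 .$$

\begin{lemma}\label{lem:radial}
For $L\ge2$, we have $\|U-E_NU\|_1\le C\frac{n^2}{m}\big(\Lambda(L)\beta+L^{-2/3}\big)$.
\end{lemma}

\begin{proof}
The indicator of $\{g_{ij}>t\}$ belongs to $\MM_{ij}$, and its $L^1$ distance to the indicator of $\{U>t\}$ integrates over $t\in[0,1]$ to $\|U-g_{ij}\|_1$. So we may assume that $U$ and all $g_{ij}$ are indicators. Then $\|U-E_NU\|_1=2V_N(U)$.

Fix $S$ as in Lemma~\ref{lem:local} and put $\beta_S=\sum_{i<j\text{ in }S}\|U-g_{ij}\|_1$. We first bound $U-Q_LU$. In this paragraph and the next, $\|\cdot\|$ is the $L^2$ norm for Lebesgue measure on $H$. Let $F=U\sqrt p$ and $0<h\le1$. On each line parallel to $a_{ij}$, the function $g_{ij}$ has at most two jumps. Hence translating $g_{ij}\sqrt p$ along $a_{ij}$ by at most $h$ changes it by at most $C\sqrt h$ in norm. By \eqref{eq:frame} applied to $S$, every $v\in H_S$ with $|v|\le h$ is a sum of such translations, one for each pair in $S$. Therefore
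$$\|F(\cdot+v)-F\|^2\le C(\beta_S+h).$$

Let $y$ be the component of $z$ in $H_S$, a space of dimension at most $5$. Convolve $F$ in $y$ with a standard mollifier of radius $h$. The result $F_h$ satisfies $\|F-F_h\|^2\le C(\beta_S+h)$ and
$$\big\||y|\,\nabla_yF_h\big\|\le Ch^{-1}\big\|(1+|y|)F\big\|\le C/h .$$
The left side bounds the norm of the angular gradient. The spherical Laplacian has eigenvalue of modulus at least $\ell^2$ in degree $\ell$, so the part of $F_h$ of degree above $L$ has norm at most $C/(hL)$. Since $p$ is radial, the choice $h=L^{-2/3}$ gives
$$\|U-Q_LU\|_2^2\le C(\beta_S+L^{-2/3}).$$

As $g_{ij}\circ R_{ij}=g_{ij}$, we have $\|U-U\circ R_{ij}\|_2^2\le2\|U-g_{ij}\|_1$. Lemma~\ref{lem:local} now yields
$$V_S(U)=V_S(Q_LU)+\|U-Q_LU\|_2^2\le C\big(\Lambda(L)\beta_S+L^{-2/3}\big).$$
For the random set of Lemma~\ref{lem:block} we have $\mathbb{E}\beta_S\le C(n/m)\beta$, and that lemma finishes the proof.
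\end{proof}

So $U$ is close to a function of $|z|$. We must show that this function can be taken non-decreasing, without losing a further power of $n$.

\begin{lemma}\label{lem:monotone}
The $L^1$ distance from $U$ to the non-decreasing functions of $|z|$ is at most $3\|U-E_NU\|_1+Cn\beta$.
\end{lemma}

\begin{proof}
Put $d=n-1$, $\rho=|z|^2$ and $s=\log|z|$. Under $\gamma$, the variable $s$ has a density $\nu(s)$ proportional to $\exp(d\,s-e^{2s}/2)$, so $\nu'/\nu=d-\rho$. Let $h=E_NU$. By the Hahn--Banach theorem, the distance from $h$ to the convex cone of non-decreasing integrable functions of $s$ equals $-\int h\psi\,d\gamma$. Here $\psi=\psi(s)$ is some function with $|\psi|\le1$ that has a non-negative integral against each member of the cone. Testing with constants and with indicators of half-lines, we get $\int\psi\nu=0$ and
$$\varphi(s):=\frac1{\nu(s)}\int_s^\infty\psi\nu\ \ge0 .$$
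Almost everywhere, $\varphi'=-\psi+(\rho-d)\varphi$. We claim that
\begin{equation}\label{eq:phi}
\varphi\cdot\big(\sqrt d+|\rho-d|\big)\le C .
\end{equation}
Indeed, $\varphi\nu$ is at most either tail of $\nu$. If $\rho\ge d$, then $\nu(s+t)/\nu(s)\le\exp(-(\rho-d)t-d\,t^2)$ for $t\ge0$. If $\rho\le d$, then
$$\nu(s-t)/\nu(s)=\exp\big(-(d-\rho)t-\rho\,\omega(t)\big),\qquad \omega(t)=t-\tfrac12(1-e^{-2t}).$$
Since $c\min(t,t^2)\le\omega(t)\le t$, this ratio is at most both $e^{-(d-\rho)t}$ and $e^{-cd\min(t,t^2)}$. Integrating over $t\ge0$ proves \eqref{eq:phi}. In particular $|\varphi'|\le C$.

Let $w(z)=\max_{i<j}|\langle z,a_{ij}\rangle|/|z|$. Define $\vartheta(z)$ to be $1$ when $w\le3d^{-1/4}$, to be $0$ when $w\ge6d^{-1/4}$, and to be affine in $w$ in between. It depends only on the direction of $z$. The standard bound on spherical caps gives $\int\vartheta\,d\gamma\ge1-n^2e^{-9\sqrt d/2}\ge1/2$.

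Fix a pair. Write $t=\langle z,a_{ij}\rangle$, and let $\partial$ be the derivative along $a_{ij}$. Define, almost everywhere,
$$B_{ij}=-\frac{\partial(t\varphi\vartheta p)}{p}=\varphi\vartheta\,(t^2-1)-\varphi'\vartheta\,\frac{t^2}{\rho}-\varphi\,t\,\partial\vartheta .$$
On the support of $\vartheta$ we have $t^2\le36\rho/\sqrt d$ and $|t\,\partial\vartheta|\le2$. Hence \eqref{eq:phi} gives $|B_{ij}|\le C$.

On a line parallel to $a_{ij}$ that avoids the origin, $t\varphi\vartheta p$ is locally Lipschitz, vanishes at infinity and has the sign of $t$. So $B_{ij}p$ has a non-negative integral over every set $\{|t|>t_0\}$ in that line. By the definition of $\MM_{ij}$, it follows that $\int g_{ij}B_{ij}\,d\gamma\ge0$. Thus $\int UB_{ij}\,d\gamma\ge-C\|U-g_{ij}\|_1$.

By \eqref{eq:frame} and $\langle z,\nabla\vartheta\rangle=0$,
$$\sum_{i<j}(\pi_i+\pi_j)B_{ij}=-\frac{\operatorname{div}(\varphi\vartheta p\,z)}{p}=-\vartheta\big(\varphi'+(d-\rho)\varphi\big)=\vartheta\psi .$$
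Since $\pi_i+\pi_j\le2M/n$, we obtain $\int U\vartheta\psi\,d\gamma\ge-Cn\beta$. The length and the direction of $z$ are independent, so
$$-\int\vartheta\,d\gamma\int h\psi\,d\gamma=-\int h\vartheta\psi\,d\gamma\le Cn\beta+\|U-h\|_1 .$$
Hence $h$ is within $Cn\beta+2\|U-h\|_1$ of the cone, and the lemma follows.
\end{proof}

We now return to integer counts. Assume $k\ge n^4$ and put $\tau=\sqrt{n/k}$. We identify $\mathbb{A}=\{\xi\in\RR^n:\sum_i\xi_i=k\}$ with $H$ through $\xi\mapsto z(\xi)$. Let $\mathbb{L}=\mathbb{A}\cap\mathbb{Z}^n$, and extend $P$ and all functions on $X_k$ by zero to $\mathbb{L}$. A \emph{rounding} is a Borel map $r:\mathbb{A}\to\mathbb{L}$ that commutes with the translations preserving $\mathbb{L}$ and satisfies $|r(\xi)_i-\xi_i|\le2$ for $i<n$.

\begin{lemma}\label{lem:round}
For every rounding $r$ we have $|z(r(\xi))-z(\xi)|\le Cn\tau$. For every $f:\mathbb{L}\to[0,1]$,
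$$\Big|\int f\circ r\,d\gamma-\int f\,dP\Big|\le Cn\tau,\qquad \int f\circ r\,d\gamma\le2\int f\,dP+C\tau .$$
\end{lemma}

\begin{proof}
Rounding changes $z_i$ by at most $\delta_i$, where $\delta_i=2/\sqrt{k\pi_i}$ for $i<n$ and $\delta_n=2n/\sqrt{k\pi_n}$. As $\sum_i\delta_i\le Cn\tau$, the first claim holds. Put $\Theta=\sum_i\delta_i(1+|z_i|^3)$, so that $\|\Theta\|_4\le Cn\tau$.

Let $\phi$ be the density of $\gamma$ in the coordinates $\xi_1,\dots,\xi_{n-1}$. If $x\in\mathbb{L}$ and $|x_i-k\pi_i|\le k\pi_i/2$ for all $i$, then Stirling's formula and Taylor expansion give
$$\Big|\log\frac{P(x)}{\phi(x)}\Big|\le C\sum_i\frac{1+|z(x)_i|^3}{\sqrt{k\pi_i}}.$$
On $\{\Theta\le c\}$, with $c$ small, this applies to $x=r(\xi)$, and also $|\log\phi(x)-\log\phi(\xi)|\le C\Theta$. So the ratio $W(\xi)=P(r(\xi))/\phi(\xi)$ satisfies $|\log W|\le C\Theta$ and $W\ge1/2$ on that set. Its complement has measure at most $C(n\tau)^4\le C\tau$, because $k\ge n^4$.

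Each fibre of $r$ has volume $1$. Hence $W\gamma$ is a probability measure whose image under $r$ is $P$. Its total variation distance to $\gamma$ is $\int(1-W)_+\,d\gamma\le Cn\tau$, and $\gamma\le2W\gamma$ on $\{\Theta\le c\}$. These two facts give the two inequalities.
\end{proof}

A ranking $\succsim$ is represented by its \emph{rank function} $u(x)=P\{y:x\succsim y\}$. The $L^1(P)$ distance between two rank functions is at most the distance between the rankings. Fix $\succsim$, write $\eps=\eps(\succsim)$, and number the categories so that $\avg_{j<n}\eps_{jn}\le\eps$. Let $[t]=\lfloor t+1/2\rfloor$, and let $r$ be the rounding with $r(\xi)_i=[\xi_i]$ for $i<n$.

\begin{lemma}\label{lem:discrete}
For $U=u\circ r$, there are $g_{ij}\in\MM_{ij}$ with $\avg_{i<j}\|U-g_{ij}\|_1\le C(\eps+\tau)$. Moreover, two independent samples from $P$ are tied for $\succsim$ with probability at most $\eps+Cn\tau$.
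\end{lemma}

\begin{proof}
Fix $i<j$. If $j=n$, let $r^{ij}=r$. If $j<n$, let $r^{ij}$ be the rounding with $j$th coordinate $[\xi_i+\xi_j]-[\xi_i]$ and $l$th coordinate $[\xi_l]$ for $l\notin\{j,n\}$. In both cases, $r^{ij}$ maps each line parallel to $\one^i-\one^j$ into a single parallel line of $\mathbb{L}$.

Let $v$ be the rank function of a nearest ranking satisfying \PF\ on $\{i,j\}$. Fix a real line as above, and let $\sigma$ be the value of $x_i+x_j$ on its image. Put $\alpha=\pi_i/(\pi_i+\pi_j)$ and
$$t=\xi_i-\alpha(\xi_i+\xi_j),\qquad t'=\xi_i-\alpha\sigma .$$
The variable $t$ is a multiple of $\langle z,a_{ij}\rangle$. Given the line, it is normal with variance $k\pi_i\pi_j/(\pi_i+\pi_j)\ge c/\tau^2$. The difference $t'-t$ is constant on the line. Its modulus is at most $1$ if $j<n$, and at most $n$ if $j=n$. So $|t|$ and $|t'|$ have conditional densities at most $C\tau$.

Let $G(s)$ be the maximum of $v(y)$ over the points $y\in X_k$ of the image line with $|y_i-\alpha\sigma|\le s$, or $0$ if there are none. This function is non-decreasing with values in $[0,1]$. Therefore
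\begin{equation}\label{eq:G}
\int_{\RR}\big(G(s+h)-G(s-h)\big)\,ds\le2h\qquad(h>0).
\end{equation}
Let $e\in\{-1,0,1\}$ and $x=r^{ij}(\xi)+e(\one^i-\one^j)$. The map $\xi\mapsto x$ is again a rounding, and $|x_i-\alpha\sigma-t'|\le3/2$. If $x\in X_k$, then \PF\ places $v(x)$ between $G(|t'|-2)$ and $G(|t'|+2)$. Apply the last inequality of Lemma~\ref{lem:round} to $|u-v|$ and to the indicator of $\mathbb{L}\setminus X_k$. With \eqref{eq:G}, this gives
\begin{equation}\label{eq:shift}
\big\|u\big(r^{ij}+e(\one^i-\one^j)\big)-G(|t'|)\big\|_1\le2\eps_{ij}+C\tau .
\end{equation}

Define $g_{ij}=G(|t|)$ line by line, so $g_{ij}\in\MM_{ij}$. By \eqref{eq:G}, its distance to $G(|t'|)$ is at most $C\tau$ if $j<n$, and at most $Cn\tau$ if $j=n$. Hence
$$\|U-g_{in}\|_1\le2\eps_{in}+Cn\tau .$$
If $j<n$, then $r^{ij}-r$ takes only the values $0$ and $\pm(\one^j-\one^n)$. So \eqref{eq:shift} for the pair $\{j,n\}$ gives $\|U-u\circ r^{ij}\|_1\le8\eps_{jn}+C\tau$, and
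$$\|U-g_{ij}\|_1\le2\eps_{ij}+8\eps_{jn}+C\tau .$$
Only a fraction $2/n$ of the pairs contain $n$. Averaging proves the first claim.

For the second, take a pair with $\eps_{ij}\le\eps$. An indifference class of a ranking satisfying \PF\ on that pair has at most two points on each line parallel to $\one^i-\one^j$. Its preimage under $r^{ij}$ thus has $\gamma$-measure at most $C\tau$, and Lemma~\ref{lem:round} bounds its $P$-measure by $Cn\tau$. So that ranking has tie probability at most $Cn\tau$, and $\succsim$ has tie probability at most $\eps+Cn\tau$.
\end{proof}

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:kac}.}
Extend a function $f$ on the sphere to $H$ as $f(z/|z|)$. Then $\operatorname{Var}f=V_N(f)$. In case (a), let $L\to\infty$ in Lemma~\ref{lem:local}. In case (b), a polynomial of degree at most $L$ on the sphere gives $Q_Lf=f$. In both cases, Lemmas~\ref{lem:block} and~\ref{lem:local} yield
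$$V_N(f)\le C\,\frac{n^2}{m}\,\Lambda(L)\avg_{i<j}\|f-f\circ R_{ij}\|_2^2 .$$
This proves the two lower bounds.

Since $\lambda\le2$, the upper bound needs proof only for large $n$. The inequality defining $\lambda$ holds on each centred sphere, so $2\lambda V_N(f)\le\avg_{i<j}\|f-f\circ R_{ij}\|_2^2$ for all $f\in L^2(\gamma)$. Let $f$ be the indicator of the set $A$ of Section~\ref{sec:examples}. It is invariant under $R_{ij}$ unless exactly one of $i,j$ lies in $J$, and then $\|f-f\circ R_{ij}\|_2^2\le2/|J|$. The average is thus at most $4m/(n(n-1))$. The function $h=E_Nf$ is non-decreasing in $|z|$ and has mean at most $1/10$, so $h\le1/5$ on $B$. By \eqref{eq:AB},
$$V_N(f)=\int h(1-h)\,d\gamma\ge\tfrac45\,\gamma(A\cap B)\ge\tfrac4{125}.$$
Hence $\lambda\le Cm/n^2$. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorems~\ref{thm:sharp} and~\ref{thm:general}.}
We show that, in each of the cases (a), (b) and (c), for $k\ge n^4$ and $L\ge2$,
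\begin{equation}\label{eq:main}
D(\succsim)\le C\Delta,\qquad \Delta=\frac{n^2}{m}\Big(\Lambda(L)(\eps+\tau)+L^{-2/3}\Big).
\end{equation}
Note that $\eps+n\tau\le C\Delta$. By Lemmas~\ref{lem:discrete}, \ref{lem:radial} and~\ref{lem:monotone}, there is a non-decreasing function $g$ of $|z|$ with $\|U-g\|_1\le C\Delta$.

Let $T(z)=\gamma\{z':|z'|\le|z|\}$, which is uniform on $[0,1]$. We compare laws on $\RR$ by the Wasserstein distance, that is, the least mean absolute difference over all couplings. The function $u$ sends an indifference class of mass $\theta$ to the right end of an interval of length $\theta$, and these intervals tile $[0,1]$. So the law of $u$ under $P$ is within half the tie probability of the uniform law. By Lemmas~\ref{lem:round} and~\ref{lem:discrete}, the law of $g$ is then within $C\Delta$ of the uniform law. As $g$ is a non-decreasing function of $T$, the coupling $(g,T)$ is optimal. Hence $\|g-T\|_1\le C\Delta$, and so $\|U-T\|_1\le C\Delta$.

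We pass from ranks to comparisons in the manner of \cite{DG}. Let $z,z'$ be independent with law $\gamma$, and use primes for values at $z'$. If $T>T'$ and $U\le U'$, then $0<T-T'\le2\max(|U-T|,|U'-T'|)$. Since $T$ and $T'$ are uniform, and each is independent of the other point, this event has probability at most $4\|U-T\|_1$.

The density of $|z|$ is bounded by an absolute constant. So, by Lemma~\ref{lem:round}, outside an event of probability $Cn\tau$, the points $r(z)$ and $r(z')$ lie in $X_k$ and $\chi^2$ orders them strictly, in the same way as $T$ and $T'$. Their joint law is within $Cn\tau$ of $P\otimes P$ in total variation. Therefore $D(\succsim)\le8\|U-T\|_1+Cn\tau$, which proves \eqref{eq:main}.

In case (a), let $L\to\infty$. Together with Section~\ref{sec:examples}, this proves Theorem~\ref{thm:sharp}. In case (b), take $L=2+\delta^{-3/2}$ to obtain Theorem~\ref{thm:general}. \hfill$\Box$

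\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:char}.}
One implication follows from $\eps\le D$. For the other, choose $M$ such that $\pi$ is $M$-integral. Then $m\ge1$, and we are in case (a) or (c). If $\eps(\succsim_k)\to0$, then \eqref{eq:main} gives $\limsup_kD(\succsim_k)\le Cn^2L^{-2/3}$ for every $L\ge2$. Hence $D(\succsim_k)\to0$. \hfill$\Box$

\end{document}
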